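\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\IR}{\mathbb R}
\newcommand{\IC}{\mathbb C}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\IL}{\mathbb L}
\newcommand{\IE}{\mathbb E}
\newcommand{\IP}{\mathbb P}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bE}{\mathbf E}
\newcommand{\bD}{\mathbf D}
\newcommand{\bU}{\mathbf U}
\newcommand{\bK}{\mathbf K}
\newcommand{\be}{\mathbf e}
\newcommand{\hd}{\hat{\mathbf d}}
\newcommand{\hr}{\hat{\mathbf r}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\ep}{\varepsilon}
\newcommand{\mi}{\mathrm i}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\supp}{supp}
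\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Inverse scattering with few incident waves]{Greedy Pursuit versus TV-min for Inverse Scattering with Few Incident Waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how many incident plane waves are needed to image a piecewise constant object at a resolution $\ell$ comparable to the wavelength. For Born scattering in any dimension $d\geq2$, $\cO(\log^2(1/\ell))$ random waves suffice: a greedy pursuit based on medians locates the edges exactly and recovers the gradient with an error proportional to the noise level. For a general support the required number of waves is, up to logarithmic factors, its upper $(d-1)$-dimensional density. Total variation minimization (TV-min), in contrast, cannot stably recover a ball from fewer than $c\ell^{-1/6}$ such waves, because sources on caustics explain the data more cheaply than the edges do.
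\end{abstract}

\maketitle

\section{Introduction}

Compressive sensing usually measures the cost of an experiment by the number of data. Let $V$ be a piecewise constant object on a grid of spacing $\ell$ in $d\geq2$ dimensions, with $m\sim\ell^{-d}$ pixels. Its discrete gradient
\[
\Delta V=(\Delta_1V,\dots,\Delta_dV),\qquad \Delta_kV(x)=V(x+\be_k)-V(x),
\]
is supported on an \emph{edge set} $S$ of only $s\sim\ell^{1-d}$ points. Cand\`es, Romberg and Tao \cite{CRT} showed that $\cO(s\log m)$ random Fourier data determine such an object. For noisy data $Y=\Phi V+E$ their method is TV-min,
\begin{equation}\label{tv}
\min\|Z\|_{\TV}\quad\text{s.t.}\quad\|\Phi Z-Y\|_2\leq\ep,\qquad \|Z\|_{\TV}=\sum_x|\Delta Z(x)|,
\end{equation}
where $|\cdot|$ is the Euclidean norm.

Fannjiang \cite{F} carried this over to inverse scattering. He treated the gradient as a jointly sparse multi-vector obeying the curl-free constraint, a setting he called constrained joint sparsity (CJS), and proved for both TV-min and a greedy pursuit the bound
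\begin{equation}\label{goal}
\|\Delta\hat V-\Delta V\|_{2,2}=\cO(\ep).
\end{equation}
Here $\|\bX\|_{b,2}$ denotes the $b$-norm of the sequence of row norms $|\bX(x)|$. His sampling schemes spend one incident wave on each datum.

In an experiment, however, one incident wave can be recorded in many directions at once. We therefore ask for the \emph{number $p$ of incident waves} needed for (\ref{goal}) when the wavelength is comparable to $\ell$. One far-field pattern has about $\ell^{1-d}$ effective degrees of freedom, so a general object needs $p\sim1/\ell$. But $\ell^{1-d}$ is exactly the size of an edge set, and for piecewise constant objects this count leaves room for $p$ to be almost constant. The difficulty is that the data of each wave are confined to a single sphere in Fourier space.

The answer is expressed by the density
\[
M(S)=\sup_{x\in\IR^d,\ r\geq1}\frac{|S\cap B(x,r)|}{r^{d-1}},\qquad S\subset\IZ^d,
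\]
which stays bounded as $\ell\to0$ for objects with Lipschitz interfaces. We prove three results.
\begin{enumerate}
\item For an object with jumps of comparable sizes, a greedy pursuit finds the edge set exactly and achieves (\ref{goal}) with
\[
p=\cO(M(S)\log^2m)
\]
random waves and $\cO(s\log m)$ data in total (Theorem \ref{thm:main}).
\item For every set $S$, no method can stably recover the objects supported in $S$ from fewer than $cM(S)$ waves (Theorem \ref{thm:low}).
\item With up to $c\ell^{-1/6}$ of the same random waves, TV-min makes a gradient error of relative size one on a ball, even if the data are exact and $\ep$ is an arbitrarily high power of $\ell$ (Theorem \ref{thm:tv}).
\end{enumerate}
When data are counted, the guarantees of \cite{F} favor TV-min over greedy pursuit. When incident waves are counted, greedy pursuit wins by a power of $1/\ell$.

The first result rests on an exact identity (Proposition \ref{prop:iso}). It implies that the filtered backpropagation of a \emph{single} random wave is an unbiased image of $\bX=\Delta V$, with variance at $x$ at most a constant times
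\[
\sum_y|\bX(y)|^2(1+|x-y|)^{1-d}.
\]
On an edge set this sum grows only logarithmically. Each single-wave image also contains bright caustics. They move with the wave, so a median over waves removes them. TV-min has no such protection, and the exponent $1/6$ is that of a fold caustic.

\subsection{Comparison with existing theories}
The schemes of \cite{F2,F} use about $s$ incident waves for TV-min, and about $s^2$ for the greedy guarantee of \cite{F}. Later guarantees for TV-min with Fourier data \cite{Poon,ADX} likewise draw the Fourier samples one at a time. Numerical studies of compressive diffraction tomography include \cite{LZL}.

Several works record many data per wave. The coherence bounds of \cite{F1} allow few waves, but only if the ratio of grid spacing to wavelength grows with the sparsity. We keep that ratio fixed. H\"ugel, Rauhut and Strohmer \cite{HRS} recover planar targets in the paraxial regime with $\cO(\sqrt s\log m)$ antennas. For the Radon transform, \cite{AFST} uses a number of angles proportional to the wavelet sparsity, up to logarithms. For media with polyhedral structure, corners give uniqueness from one wave, even without the Born approximation \cite{BL}. That mechanism does not give (\ref{goal}) and does not apply to general interfaces.

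The closest general theory is that of Boyer, Bigot and Weiss \cite{BBW} for independent blocks of measurements. By their Theorem 3.3, $1$-norm minimization succeeds with about $\max(\Upsilon,\Theta)\log s\log m$ blocks. Here $\Upsilon$ is a variance and $\Theta$ is the largest absolute row sum, over $S$, of the Gram matrix of one block. The point spread function of one wave decays only like $|x|^{(1-d)/2}$, so $\Theta$ again leads to about $\sqrt s$ waves. Our parameter $\Lambda$ below is a variant of their $\Upsilon$. We show that it is logarithmic for edges, that a greedy method needs no condition on $\Theta$, and that for TV-min a power loss really occurs.

Several of our tools are borrowed. Median estimation of coordinates comes from sketching \cite{CCF}, and its combination with halving thresholds from sparse Fourier algorithms \cite{IK}. Filtered backpropagation is due to Devaney \cite{Dev}. Integration over spheres through the origin, and its reduction to the Radon transform by inversion, are classical \cite{CQ,Yag}. Estimates for the Fourier algebra norm of an oscillating function on a curve, of the kind used in Step (iv) of Appendix \ref{app:tv}, go back to Domar \cite{Dom}.

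\subsection{Organization}
Section \ref{sec:cjs} gives the greedy algorithm and its guarantee for general CJS. Section \ref{sec:scat} sets up the scattering model. Section \ref{sec:samp} describes the sampling scheme and proves the variance bound. Section \ref{sec:pc} states the three results on the number of waves, and Section \ref{sec:con} concludes. The longer proofs are in the Appendices.

\section{Median pursuit for CJS}\label{sec:cjs}

Let $\bX\in\IC^{m\times d}$ be a fixed nonzero multi-vector whose rows $\bX(x)$ vanish exactly outside a set $S$ of size $s$. Put $X_{\min}=\min_{x\in S}|\bX(x)|$. We observe $p$ blocks of data
\begin{equation}\label{model}
\bY_j=\Psi_j\bX+\bE_j,\qquad \cL\bX=0,\qquad \frac1p\sum_{j=1}^p\|\bE_j\|_{2,2}^2\leq\ep^2,
\end{equation}
where $\cL$ is a linear constraint and the $\Psi_j$ are independent copies of a random matrix $\Psi\in\IC^{n\times m}$. We assume that the errors are \emph{non-anticipating}: for each $j$, the family $(\Psi_i,\bE_i)_{i\leq j}$ is independent of $(\Psi_i)_{i>j}$. Thus $\bE_j$ may depend in any way on the object and on the present and past blocks.

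In place of restricted isometry or incoherence we assume that the columns of $\Psi$ have $2$-norm at most $b$, and that
\begin{equation}\label{var}
\IE\,\Psi^*\Psi=\mathrm{Id},\qquad \IE\,|(\Psi^*\Psi f)(x)|^2\leq\sum_y\nu(x,y)|f(y)|^2
\end{equation}
for all $f\in\IC^m$ and all $x$, with a symmetric kernel $\nu\geq0$. Define
\[
\Lambda=\max_x\sum_{y\in S}\nu(x,y).
\]

Write $p=TGq$. Divide the blocks, in order, into $T$ rounds, each consisting of $G$ groups of $q$ blocks. Medians of vectors in $\IC^d$ are taken in each of the $2d$ real coordinates.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1.}\quad Median pursuit for joint sparsity\\ \hline
Input: $\{\Psi_j,\bY_j\}$, $T$, $G$, $q$ and $\tau_0\geq\|\bX\|_{\infty,2}$.\\
Initialization: $\bX^0=0$.\\
For $k=1,\dots,T$, with $\tau_k=2^{-k}\tau_0$:\\
\quad 1) $\bU_\gamma=q^{-1}\sum_{j\in\gamma}\Psi_j^*(\bY_j-\Psi_j\bX^{k-1})$ for each group $\gamma$ of round $k$;\\
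\quad 2) $\bU(x)=\operatorname{median}_\gamma\bU_\gamma(x)$ for each $x$;\\
\quad 3) $\bX^k(x)=\bX^{k-1}(x)+\bU(x)$ if $|\bU(x)|>\tau_k/2$, else $\bX^k(x)=\bX^{k-1}(x)$.\\
Output: $\bX^T$.\\ \hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:cjs}
Let $0<\alpha<1$ and suppose that
\[
q\geq1024\,d\Lambda,\qquad G\geq32\ln\frac{2mT}{\alpha},\qquad \ep\leq\frac{\tau_T}{8b\sqrt{2dT}}.
\]
Then the following holds with probability at least $1-\alpha$. The output satisfies
\begin{equation}\label{sup}
\supp\bX^T\subseteq S,\qquad\|\bX^T-\bX\|_{\infty,2}\leq\tau_T.
\end{equation}
If moreover $\tau_T<X_{\min}$, then $\supp\bX^T=S$, and the least squares solution
\begin{equation}\label{ls}
\hat\bX=\arg\min\sum_j\|\bY_j-\Psi_j\bZ\|_{2,2}^2\quad\text{s.t.}\quad\supp\bZ\subseteq\supp\bX^T,\quad\cL\bZ=0
\end{equation}
satisfies $\|\hat\bX-\bX\|_{2,2}\leq\sqrt2\,\ep$.
\end{theorem}

Appendix \ref{app:cjs} contains the proof. No upper isometry bound on $S$ is assumed or used.

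\section{Application: inverse Born scattering}\label{sec:scat}

Let $\ell=1/N$, $\IL=\{-N,\dots,N\}^d$ and $m=|\IL|$. An \emph{object} is a function $V:\IZ^d\to\IC$ supported on the interior points $|x|_\infty<N$. Its edge set $\supp\Delta V$ lies in $\IL$. It represents the contrast
\[
v(\mathbf r)=\sum_xV(x)1_{\square}(\mathbf r/\ell-x),\qquad\square=[-\tfrac12,\tfrac12]^d.
\]
We write $\tilde f(\xi)=\sum_xf(x)e^{-\mi\xi\cdot x}$ for sequences and $\tilde u(\xi)=\int u(y)e^{-\mi\xi\cdot y}dy$ for functions.

As in \cite{F}, a plane wave of frequency $\omega$ and direction $\hd$ has the Born scattering amplitude
\[
A(\hr,\hd,\omega)=\frac{\omega^2}{4\pi}\int v(\mathbf r)e^{\mi\omega\mathbf r\cdot(\hd-\hr)}d\mathbf r=\frac{\omega^2\ell^d}{4\pi}\,g(\xi)\tilde V(\xi)
\]
in the direction $\hr$, where
\[
\xi=\kappa(\hr-\hd),\qquad\kappa=\omega\ell,\qquad g(\xi)=\prod_{k=1}^d\frac{\sin(\xi_k/2)}{\xi_k/2}.
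\]
As $\hr$ varies, $\xi$ traces out the Ewald sphere
\[
\Sigma(\hd,t)=\{\xi:\ t|\xi|^2+\hd\cdot\xi=0\},\qquad t=\frac1{2\kappa},
\]
which has radius $\kappa$ and passes through the origin.

We send $p$ waves $(\hd_j,\omega_j)$, with Ewald spheres $\Sigma_j$, and record the $j$th in $n$ directions $\hr_{jl}$. Let $\xi_{jl}\in\Sigma_j$ be the corresponding points. The normalized data are
\begin{equation}\label{data}
y_{jl}=g(\xi_{jl})\tilde V(\xi_{jl})+e_{jl},\qquad\frac1{pn}\sum_{j,l}|e_{jl}|^2\leq\ep^2.
\end{equation}
Division by $\sqrt{pn}$ gives the form $Y=\Phi V+E$, $\|E\|_2\leq\ep$, used in (\ref{tv}).

\section{Sampling scheme}\label{sec:samp}

Fix a constant $\kappa_0>\pi\sqrt d/2$, and put $\Omega=\kappa_0/\ell$ and $t_0=1/(4\kappa_0)$. From now on $C$ and $c$ denote positive constants depending only on $d$ and $\kappa_0$.

\medskip
\noindent\textbf{Random illumination.} The directions $\hd_j$ and $\hr_{jl}$ are uniform on the unit sphere, the numbers $t_j=1/(2\omega_j\ell)$ are uniform on $[t_0,2t_0]$, and all are independent. Thus $\omega_j\in[\Omega,2\Omega]$, and the wavelength is uniform over one octave.
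\medskip

For a function $F$ on Fourier space define
\[
\cR F(\hd,t)=\int_{\Sigma(\hd,t)}|\xi|F(\xi)\,d\sigma(\xi),
\]
where $\sigma$ is surface measure. Define also
\[
a(\xi)=\frac{\IP\big(t_0|\xi|\leq\hd\cdot\be_1\leq2t_0|\xi|\big)}{t_0|\xi|}.
\]
The density of $\hd\cdot\be_1$ on $(-1,1)$ is $c_d(1-z^2)^{(d-3)/2}$. Hence on $|\xi|<2\kappa_0$ the function
\[
a(\xi)=c_d\int_1^2(1-z^2t_0^2|\xi|^2)^{(d-3)/2}dz
\]
is smooth and positive. Moreover $a$ is bounded on $\IR^d$ and vanishes for $|\xi|>4\kappa_0$.

\begin{proposition}\label{prop:iso}
For $F=\tilde u\in C_c^\infty(\IR^d)$,
\begin{equation}\label{iso}
\int_{\mathbb S^{d-1}}\int_0^\infty|\cR F(\hd,t)|^2\,dt\,d\sigma(\hd)=(2\pi)^{2d-1}\int\frac{|u(y)|^2}{|y|^{d-1}}\,dy.
\end{equation}
For such $F$, and also for every Borel $F\geq0$, random illumination gives
\begin{equation}\label{mean}
\IE\,\cR F(\hd,t)=\int a(\xi)F(\xi)\,d\xi.
\end{equation}
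\end{proposition}

\begin{proof}
The inversion $\eta=\xi/|\xi|^2$ maps $\Sigma(\hd,t)\setminus\{0\}$ onto the hyperplane $\hd\cdot\eta=-t$. It is conformal, with $|d\xi|=|\eta|^{-2}|d\eta|$. Put $F^\circ(\eta)=|\eta|^{1-2d}F(\eta/|\eta|^2)$. Then
\[
\cR F(\hd,t)=\int_{\hd\cdot\eta=-t}F^\circ\,d\sigma,\qquad F^\circ(\eta)\,d\eta=\frac{F(\xi)}{|\xi|}\,d\xi.
\]
Averaging over $t$ and $\hd$ gives $t_0^{-1}\int F^\circ(\eta)\,\IP(t_0\leq-\hd\cdot\eta\leq2t_0)\,d\eta$, which is (\ref{mean}).

If $F\in C_c^\infty$, then $F^\circ$ is bounded and integrable. By the Fourier slice theorem, Plancherel's theorem in $t$ and the evenness of the Radon transform, the left side of (\ref{iso}) equals $(2\pi)^{-1}J(F^\circ)$, where
\[
J(f)=\int\frac{|\tilde f(y)|^2}{|y|^{d-1}}\,dy=c_d'\iint\frac{f(\eta)\overline{f(\eta')}}{|\eta-\eta'|}\,d\eta\,d\eta'.
\]
The second equality is the Riesz energy formula, valid for bounded integrable $f$ \cite[Corollary 5.10]{LL}. Since $|\eta-\eta'|=|\xi-\xi'|/(|\xi||\xi'|)$, a change of variables gives $J(F^\circ)=J(F)$. Finally $\tilde F(y)=(2\pi)^du(-y)$.
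\end{proof}

We now put the data in the form (\ref{model}). The open set $\{|\xi|<2\kappa_0\}\cap(-2\pi,2\pi)^d$ contains $[-\pi,\pi]^d$. Fix a smooth $\psi\geq0$, compactly supported in it, with $\sum_{k\in\IZ^d}\psi(\xi+2\pi k)=1$. Both $a$ and $g$ are bounded below on $\supp\psi$. Set
\[
h=\frac{\psi}{(2\pi)^da},\qquad w_{jl}=\sigma(\Sigma_j)|\xi_{jl}|h(\xi_{jl}),\qquad(\Psi_jf)_l=\sqrt{\frac{w_{jl}}n}\,\tilde f(\xi_{jl}).
\]
The weights $w_{jl}$ are bounded, so the columns of $\Psi_j$ have norm at most $C$. Let $\bY_j$ have the entries
\[
(\bY_j)_{lk}=\sqrt{\frac{w_{jl}}n}\,\frac{e^{\mi\xi_{jl}\cdot\be_k}-1}{g(\xi_{jl})}\,y_{jl},
\]
read as zero when $w_{jl}=0$. Since $\widetilde{\Delta_kV}=(e^{\mi\xi_k}-1)\tilde V$, we obtain (\ref{model}) with $\bX=\Delta V$ and with $C\ep$ in place of $\ep$. The constraint $\cL\bZ=0$ says that $\bZ$ is the gradient of an object.

\begin{proposition}\label{prop:var}
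These matrices satisfy (\ref{var}) with
\[
\nu(x,y)=C\Big((1+|x-y|)^{1-d}+\frac1n\Big).
\]
\end{proposition}

\begin{proof}
Fix $f$ and $x$, and let $F(\xi)=h(\xi)\tilde f(\xi)e^{\mi\xi\cdot x}$. Given the incident wave, $(\Psi^*\Psi f)(x)$ is the average of $n$ independent copies of $\zeta=\sigma(\Sigma)|\xi|F(\xi)$, with $\xi$ uniform on $\Sigma$. The conditional mean of $\zeta$ is $\cR F$. By (\ref{mean}) and periodicity,
\[
\IE(\Psi^*\Psi f)(x)=(2\pi)^{-d}\int\psi\tilde fe^{\mi\xi\cdot x}d\xi=f(x).
\]
The second moment is at most $\IE|\cR F|^2+\IE|\zeta|^2/n$. Again by (\ref{mean}),
\[
\IE|\zeta|^2\leq C\int a|F|^2d\xi\leq C\int\psi|\tilde f|^2d\xi\leq C\|f\|_2^2.
\]

Write $h=\tilde\varphi$ with $\varphi$ a Schwartz function. Then $F=\tilde u$ for $u(z)=\sum_yf(y)\varphi(z+x-y)$. The Cauchy--Schwarz inequality gives $|u(z)|^2\leq C\sum_y|f(y)|^2|\varphi(z+x-y)|$. Hence by (\ref{iso})
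\[
\IE|\cR F|^2\leq C\sum_y|f(y)|^2\int\frac{|\varphi(z+x-y)|}{|z|^{d-1}}\,dz\leq C\sum_y\frac{|f(y)|^2}{(1+|x-y|)^{d-1}}.\qedhere
\]
\end{proof}

\section{Piecewise constant objects}\label{sec:pc}

For $S\subseteq\IL$ let
\[
I(S)=\max_{x\in\IL}\sum_{y\in S}(1+|x-y|)^{1-d}.
\]
Summation over dyadic shells gives $I(S)\leq CM(S)\log m$. Comparison with a ball of $s$ points gives $I(S)\leq Cs^{1/d}$. By Proposition \ref{prop:var} we have $\Lambda\leq C(I(S)+s/n)$, so Theorem \ref{thm:cjs} takes the following form.

\begin{theorem}\label{thm:main}
Let $V\neq0$ be a fixed object with edge set $S$ of size $s$, and let $\bX=\Delta V$. Take the data (\ref{data}) under random illumination, with non-anticipating errors. Run Algorithm 1 on $p=TGq$ waves, where
\[
q\geq C\Big(I(S)+\frac sn\Big),\qquad G\geq32\ln\frac{2mT}\alpha,\qquad\ep\leq\frac{c\,\tau_T}{\sqrt T}.
\]
Then (\ref{sup}) holds with probability at least $1-\alpha$. If $\tau_T<X_{\min}$, then on the same event $S$ is recovered exactly, and the object $\hat V$ whose gradient is given by (\ref{ls}) satisfies
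\[
\|\Delta\hat V-\Delta V\|_{2,2}\leq C\ep.
\]
\end{theorem}

Exact recovery of $S$ takes about $\log_2(\tau_0/X_{\min})$ rounds. If this ratio is bounded and $n=\lceil s/I(S)\rceil$, the theorem uses $\cO(I(S)\log m)$ waves and $\cO(s\log m)$ data. So the number of waves is reduced with no increase in the order of the number of data. Even for an arbitrary edge set, $\cO(s^{1/d}\log m)$ waves then suffice.

\begin{corollary}\label{cor}
Let $v$ be a finite linear combination of indicator functions of Lipschitz domains compactly contained in $(-1,1)^d$, and let $V(x)=v(\ell x)$. Then
\[
p=\cO\big(\log^2(1/\ell)\big)\ \text{waves},\qquad n=\big\lceil\ell^{1-d}/\log(1/\ell)\big\rceil\ \text{directions per wave}
\]
give exact recovery of the edge set and the bound (\ref{goal}) with probability at least $1-\ell$, provided $\ep\leq\ep_0$. The constant in $p$ and the number $\ep_0>0$ depend on $v$ but not on $\ell$.
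\end{corollary}

\begin{proof}
If $x\in S$, then $\ell x$ is within $\ell$ of an interface. The interfaces are covered by finitely many Lipschitz graphs, so $M(S)=\cO(1)$ and $s=\cO(\ell^{1-d})$. Since $v$ takes finitely many values, $\tau_0$ and $T$ can be chosen independent of $\ell$. Take $q$ and $G$ of order $\log(1/\ell)$.
\end{proof}

\begin{remark}
The variance bound does not depend on the pixel model. Suppose the data are the values of $\tilde v_\ell$, where $v_\ell(z)=v(\ell z)$ is the continuum object of Corollary \ref{cor}. Choose a point spread function $\phi$ with $\tilde\phi\in C_c^\infty(\{|\xi|<2\kappa_0\})$. Repeat the proof of Proposition \ref{prop:var} with
\[
F=\tilde u=(2\pi)^{-d}a^{-1}\tilde\phi\,\widetilde{\nabla v_\ell}\,e^{\mi\xi\cdot x}.
\]
The mean is now $(\phi*\nabla v_\ell)(x)$. The measure $|\nabla v_\ell|$ gives mass $\cO(r^{d-1})$ to every ball of radius $r$. Hence $u$ is bounded and $\int_{|z|<r}|u|=\cO(\min(r,1/\ell)^{d-1})$, so the variance is $\cO(\log(1/\ell)+\ell^{1-d}/n)$. With $n$ as above, one round of medians therefore gives $\phi*\nabla v_\ell$ to accuracy $\delta$ at every grid point from $\cO(\delta^{-2}\log^2(1/\ell))$ waves.
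\end{remark}

The density $M(S)$ is also a lower bound, for every set and every method.

\begin{theorem}\label{thm:low}
Let $S$ be a nonempty set of interior grid points. Consider any non-adaptive scheme, deterministic or random, with $p\leq cM(S)$ waves of frequency at most $2\Omega$ and any number of sampling directions, and any estimator $\hat V$. Then there are a fixed object $V$ supported in $S$, with $\|V\|_2=1$, and errors $|e_{jl}|\leq Ce^{-cM(S)}$ such that
\[
\IP\Big(\|\Delta\hat V-\Delta V\|_{2,2}\geq\frac12\Big)\geq\frac1{32d}.
\]
Each $e_{jl}$ depends only on $V$ and $(\hr_{jl},\hd_j,\omega_j)$.
\end{theorem}

See Appendix \ref{app:low} for the proof. An object supported in $S$ has an edge set of density at most $(d+1)M(S)$. By Theorem \ref{thm:main} with $T=\cO(\log m)$, a unit object of this kind is recovered to polynomially small error, at a polynomially small noise level, from $\cO(M(S)\log^3m)$ waves. The two theorems thus match up to logarithmic factors.

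Finally we turn to TV-min.

\begin{theorem}\label{thm:tv}
There is $r_0>0$, depending only on $d$ and $\kappa_0$, with the following property. Let $V$ consist of the pixel averages of the indicator function of the ball $|\mathbf r|\leq r_0$. Fix $K>0$, let $\ell$ be sufficiently small, and draw
\[
p\leq c\,\ell^{-1/6}
\]
waves by random illumination. With probability at least $1-C\ell^{1/12}$ there is an object $Z$ such that
\begin{equation}\label{ghost}
\|Z\|_{\TV}\leq(1-c)\|V\|_{\TV},\qquad|\tilde Z-\tilde V|\leq\ell^K\ \text{ on }\ \Sigma_1\cup\dots\cup\Sigma_p.
\end{equation}
On this event, for any sampling directions, any $\ep\geq2\ell^K$ and any error with $\|E\|_2\leq\ep/2$, every minimizer $\hat V$ of (\ref{tv}) satisfies
\begin{equation}\label{fail}
\|\Delta\hat V-\Delta V\|_{2,2}\geq c\,\|\Delta V\|_{2,2}.
\end{equation}
\end{theorem}

The proof occupies Appendix \ref{app:tv}. For a direct comparison on this object, take $\ep=\ell^3$ and $\tau_T\sim\ell^2$. Its edge set has bounded density, so Algorithm 1 attains a relative gradient error $\cO(\ell^2)$ with $\cO(\log^3(1/\ell))$ waves. The relative error of TV-min stays above a constant up to $c\ell^{-1/6}$ waves.

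\section{Conclusion}\label{sec:con}

The number of incident waves needed in Born scattering is governed by the $(d-1)$-dimensional density of the support, up to logarithmic factors. Lipschitz interfaces have bounded density, so a polylogarithmic number of waves suffices for a greedy pursuit. Under the same illumination TV-min needs a power of the resolution.

Our recovery guarantees hold with high probability for each fixed object, not simultaneously for all objects. They use a random frequency as well as a random direction, and we do not know whether a single frequency would do. We also do not know whether $1/6$ is the exact exponent for TV-min.

\appendix

\section{Proof of Theorem \ref{thm:cjs}}\label{app:cjs}

\textbf{Step (i): one round.} Suppose that $\bD=\bX-\bX^{k-1}$ is supported in $S$ and that $\|\bD\|_{\infty,2}\leq\tau_{k-1}=2\tau_k$. This is true for $k=1$. Condition on the earlier rounds. Then $\bD$ is fixed, and the matrices of round $k$ are still independent copies of $\Psi$. For a group $\gamma$ of this round,
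\begin{equation}\label{split}
\bU_\gamma(x)-\bD(x)=\frac1q\sum_{j\in\gamma}(\Psi_j^*\Psi_j\bD-\bD)(x)+\frac1q\sum_{j\in\gamma}(\Psi_j^*\bE_j)(x).
\end{equation}
Put $r=\tau_k/(4\sqrt{2d})$.

Apply (\ref{var}) to each column of $\bD$. The first term in (\ref{split}) has mean zero and second moment at most $4\Lambda\tau_k^2/q$. So its norm exceeds $r$ with probability at most $128d\Lambda/q\leq1/8$. By Hoeffding's inequality this happens for fewer than $G/4$ groups, except with probability $e^{-G/32}\leq\alpha/(2mT)$.

The second term has norm at most $b\,\ep_\gamma$, where $\ep_\gamma^2=q^{-1}\sum_{j\in\gamma}\|\bE_j\|_{2,2}^2$. Since $\sum_\gamma\ep_\gamma^2\leq TG\ep^2$, fewer than $G/4$ groups have $\ep_\gamma>2\sqrt T\ep$. For the others $b\,\ep_\gamma\leq r$.

Thus more than half of the groups satisfy $|\bU_\gamma(x)-\bD(x)|\leq2r$. Each real coordinate of the median is then correct to within $2r$, and
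\[
|\bU(x)-\bD(x)|\leq2r\sqrt{2d}=\tau_k/2.
\]
Suppose this holds for all $x$. Then no point outside $S$ is updated. An updated point has error at most $\tau_k/2$. A point that is not updated has $|\bD(x)|\leq|\bU(x)|+\tau_k/2\leq\tau_k$. This closes the induction. A union bound over $x$ and $k$ gives (\ref{sup}) with probability at least $1-\alpha/2$. If $\tau_T<X_{\min}$, then (\ref{sup}) forces $\supp\bX^T=S$.

\medskip
\textbf{Step (ii): least squares.} We use the method of Ahlswede and Winter \cite{AW}. Let $\bK_j\succeq0$ be the $S\times S$ submatrix of $\Psi_j^*\Psi_j$, so that $\IE\bK_j=\mathrm{Id}$. Summing (\ref{var}) over $x\in S$ and using the symmetry of $\nu$ gives $\IE\bK_j^2\preceq\Lambda\,\mathrm{Id}$. Since $e^{-z}\leq1-z+z^2/2$ for $z\geq0$,
\[
\IE e^{-\theta\bK_j}\preceq e^{-\theta+\theta^2\Lambda/2}\,\mathrm{Id},\qquad\theta>0.
\]
Independence and the Golden--Thompson inequality $\tr e^{P+Q}\leq\tr(e^Pe^Q)$, for Hermitian $P,Q$, give $\IE\tr\exp(-\theta\sum_j\bK_j)\leq s\,e^{p(-\theta+\theta^2\Lambda/2)}$. With $\theta=1/(2\Lambda)$, Markov's inequality yields
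\[
\IP\Big(\lambda_{\min}\Big(\sum_j\bK_j\Big)\leq\frac p2\Big)\leq s\,e^{-p/(8\Lambda)}\leq\frac\alpha2.
\]
When $\supp\bX^T=S$, the feasible set of (\ref{ls}) is a subspace containing $\bX$. So $(\Psi_j(\hat\bX-\bX))_j$ is an orthogonal projection of $(\bE_j)_j$. Outside the two exceptional events,
\[
\frac p2\|\hat\bX-\bX\|_{2,2}^2\leq\sum_j\|\Psi_j(\hat\bX-\bX)\|_{2,2}^2\leq p\,\ep^2.
\]
This is the stated bound. \qed

\section{Proof of Theorem \ref{thm:low}}\label{app:low}

Write $M=M(S)$. Choose a ball $B(x_0,r)$, $r\geq1$, such that $S'=S\cap B(x_0,r)$ has $s'\geq Mr^{d-1}/2$ points. Since $s'\leq Cr^d$, we have $M\leq Cr$. For $V$ supported in $S'$,
\[
\tilde V(\kappa(\hr-\hd))=e^{-\mi\kappa\hr\cdot x_0}\sum_{y\in S'}V(y)e^{\mi\kappa\hd\cdot y}e^{-\mi\kappa\hr\cdot(y-x_0)}.
\]
Let $D=\lceil2e^2\kappa_0r\rceil$, and replace the last exponential by its Taylor polynomial of degree $D-1$. If $\|V\|_2=1$ and $\kappa\leq2\kappa_0$, the value changes by at most
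\[
\sqrt{s'}\,\frac{(2\kappa_0r)^D}{D!}\leq\sqrt{s'}\,e^{-D}\leq Ce^{-cM}.
\]
We take this change, multiplied by $g(\xi)$, as the error. Note that $|g|\leq1$.

The data of each wave are now determined by a polynomial in $\hr$ of degree less than $D$, which depends linearly on $V$. On the unit sphere such polynomials form a space of dimension at most $2D^{d-1}$, because the square of the last coordinate can be eliminated. So, given the waves, all data vanish on a subspace $\mathcal N\subseteq\IC^{S'}$ with
\[
\dim\mathcal N\geq s'-2pD^{d-1}\geq s'/2,
\]
provided $p\leq cM$ with $c$ small.

Let $V$ be uniform on the unit sphere of $\IC^{S'}$ and independent of the scheme. Condition on the scheme, and let $W$ be the orthogonal projection of $V$ onto $\mathcal N$. For an orthonormal basis $(f_i)$ of $\mathcal N$ put $\varrho=\sum_i|\tilde f_i|^2/s'$. Then $\varrho\leq1$ by Bessel's inequality, and the mean of $\varrho$ over $[-\pi,\pi]^d$ is at least $1/2$. The cube $[-\pi/2,\pi/2]^d$ fills at most a quarter of this cell, and on the rest of the cell $\sum_k|e^{\mi\xi_k}-1|^2\geq2$. Hence
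\[
\IE\|\Delta W\|_{2,2}^2=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\varrho(\xi)\sum_k|e^{\mi\xi_k}-1|^2d\xi\geq\frac12.
\]
As $\|\Delta W\|_{2,2}^2\leq4d$, we have $\|\Delta W\|_{2,2}\geq1/2$ with probability at least $1/(16d)$.

The reflection $V\mapsto V-2W$ preserves the law of $V$, the data and $\|\Delta W\|_{2,2}$. Any estimate has gradient error at least $\|\Delta W\|_{2,2}$ for one of these two objects. So the error is at least $1/2$ with probability at least $1/(32d)$. By Fubini's theorem the same holds for some fixed $V$. \qed

\section{Proof of Theorem \ref{thm:tv}}\label{app:tv}

Put $R=r_0N$, so that $V(x)$ is the volume of $B(0,R)\cap(x+\square)$. Throughout, $R$ is large. The edge set $S$ has $s\leq CR^{d-1}$ points, and $|\Delta V|\leq\sqrt d$. Let
\[
H=\tfrac12\Delta_2V,\qquad\|H\|_1\leq CR^{d-1}.
\]
We show that adding $H$ lowers the total variation by $cR^{d-1}$, and that its effect on the data can be cancelled at a smaller cost. The constants in Steps (i)--(vi) do not depend on $r_0$, which is fixed in Step (vii).

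\medskip
\textbf{Step (i): the gain.} We claim that for some $c_0>0$
\begin{equation}\label{gain}
\|V+H\|_{\TV}\leq\|V\|_{\TV}-c_0R^{d-1}.
\end{equation}
The function $V+H$ is the average of $V$ and $V(\cdot+\be_2)$. With $\bX=\Delta V$, we therefore have $2\|V\|_{\TV}-2\|V+H\|_{\TV}=\sum_x\Gamma(x)$, where
\[
\Gamma(x)=|\bX(x)|+|\bX(x+\be_2)|-|\bX(x)+\bX(x+\be_2)|\geq0.
\]

First replace the ball by a half-space $\{z_2-z_1>\beta\}$. Its pixel averages depend only on $k=x_2-x_1$ and rise from $0$ to $1$ in finitely many steps. If $b_k$ is the increment from $k$ to $k+1$, then $\bX(x)=(-b_{k-1},b_k,0,\dots,0)$. At the first $k$ with $b_k>0$, the vectors
\[
\bX(x)=(0,b_k,0,\dots,0),\qquad\bX(x+\be_2)=(-b_k,b_{k+1},0,\dots,0)
\]
are linearly independent. So every lattice line parallel to $\be_2$ contains a point with $\Gamma>0$.

Return to the ball, and consider the lattice lines parallel to $\be_2$ that meet its boundary where the outer normal is within $\delta_0$ of $(\be_1-\be_2)/\sqrt2$. For some $\delta_0>0$ and all large $R$, the sum of $\Gamma$ along each such line is at least $\delta_0$. Otherwise there are counterexamples with $\delta_0\to0$ and $R\to\infty$. Translate them by lattice vectors so that the meeting point lies in $[0,1]\be_2$. Along a subsequence the balls converge locally to a half-space as above and $\Gamma$ converges pointwise, which is a contradiction. There are at least $cR^{d-1}$ such lines, and (\ref{gain}) follows.

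\medskip
\textbf{Step (ii): the Fourier transform of $H$.} Let $\chi_0$ be smooth, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. For $0<\lambda<1$, the $2\pi$-periodization $\chi$ of $\chi_0(\xi/\lambda)$ equals $\tilde\phi$, where $\phi(x)=\lambda^d\phi_0(\lambda x)$ on $\IZ^d$ and $\phi_0$ is a Schwartz function. Thus $\|\phi\|_{\TV}\leq C\lambda$. Fix $\lambda$ so small that
\begin{equation}\label{lowf}
\|\phi*H\|_{\TV}\leq\|\phi\|_{\TV}\|H\|_1\leq c_0R^{d-1}/4,
\end{equation}
and put $F=(1-\chi)\tilde H$.

By Poisson summation, $\tilde V(\xi)$ is the sum over $k\in\IZ^d$ of
\[
g(\zeta)\,(2\pi R/|\zeta|)^{d/2}J_{d/2}(R|\zeta|),\qquad\zeta=\xi+2\pi k.
\]
For $z\geq1$ the Bessel function has the standard form $J_{d/2}(z)=z^{-1/2}\sum_\pm b_\pm(z)e^{\pm\mi z}$, with $|b_\pm^{(i)}(z)|\leq C_iz^{-i}$ for all $i\geq0$. Also $g$ and each of its derivatives is $\cO(\prod_i(1+|\zeta_i|)^{-1})$. Since $1-\chi$ vanishes where $|\zeta|\leq\lambda$, we obtain on $|\xi|\leq4\kappa_0+1$
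\begin{equation}\label{exp}
F=R^{(d-1)/2}\sum_{\iota=(k,\pm)}c_\iota B_\iota e^{\mi R\theta_\iota},\qquad c_\iota=(1+|k|)^{-(d+1)/2}\prod_i(1+|k_i|)^{-1}.
\end{equation}
Here $\theta_\iota=\pm|\xi+2\pi k|$, smoothed inside the ball $|\xi+2\pi k|<\lambda$, on which $B_\iota=0$. The functions $B_\iota$ and $\nabla\theta_\iota$, and their derivatives of each order, are bounded uniformly in $\iota$ and $R$. Moreover $\sum_\iota c_\iota<\infty$, which also justifies the Poisson summation.

\medskip
\textbf{Step (iii): packets.} A \emph{packet} is a function
\[
e^{-\mi\xi\cdot x_0}\beta(L(\xi-\xi_0)),\qquad|x_0|\leq C_1R,
\]
where $L$ is a matrix with singular values in $[1,R^{2/3}]$ and $\beta$ lies in a bounded subset of $C_c^\infty(\IR^d)$. This subset and the constant $C_1\geq1$ depend only on $d$ and $\kappa_0$, and are taken large enough for Steps (iv) and (v). The $2\pi$-periodization of a packet is $\tilde f$ for a sequence $f$ with
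\begin{equation}\label{decay}
|f(x)|\leq C_J|\det L|^{-1}\big(1+|(L^*)^{-1}(x-x_0)|\big)^{-J}\quad\text{for every }J.
\end{equation}
Since $\|L^{-1}\|\leq1$, comparison of the sum with an integral gives $\|f\|_1\leq C$. A product of two periodized packets corresponds to a convolution, whose $1$-norm is again at most $C$. The \emph{weight} of a linear combination of packets, or of such products, is the sum of the moduli of its coefficients.

\medskip
\textbf{Step (iv): one sphere.} We construct a combination $F_j$ of packets, of weight at most $CR^{d-7/6}$, which equals $F$ on $\Sigma_j$ and is supported within $3R^{-2/3}$ of $\Sigma_j$.

Let $\delta=R^{-1/3}$. Take a partition of unity on $\Sigma_j$ subordinate to $\cO(\delta^{1-d})$ boundedly overlapping caps of radius $\delta$, with $i$th derivatives $\cO(\delta^{-i})$. Fix a cap and a term $\iota$ of (\ref{exp}). In orthonormal coordinates $(u,u_d)\in\IR^{d-1}\times\IR$ centered on the cap, the sphere is the graph
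\[
u_d=\rho(u)=\kappa_j-\sqrt{\kappa_j^2-|u|^2},\qquad\nabla\rho(0)=0,\qquad\nabla^2\rho(0)=\kappa_j^{-1}\mathrm{Id}.
\]
Subtract from $R\theta_\iota$ a linear function of $(u,u_d)$ and restrict the result to this graph. The coefficients of $u$ can be chosen to cancel the gradient at $u=0$. The coefficient of $u_d$ shifts the Hessian by a multiple of the identity, so it can be chosen to make the Hessian singular. This choice is what places the source on a caustic. All the coefficients are $\cO(R)$.

Rotate $u=(u_1,u')$ so that the $u_1$-axis is in the kernel of the Hessian. The remaining phase is
\[
\text{const}+RP_2(u')+RP_3(u).
\]
Here $P_2$ is a quadratic form with bounded coefficients, absent if $d=2$. The function $P_3(u)=\cO(|u|^3)$ has bounded derivatives of each order. Because $R\delta^3=1$, the $i$th derivatives of $RP_3$ on the cap are $\cO(\delta^{-i})$.

Cut the cap into $\cO(R^{(d-2)/6})$ strips by a smooth partition of unity in $u'$ at scale $R^{-1/2}$. On each strip subtract from $RP_2$ its linearization at the center. What is left has $i$th derivatives $\cO(R^{i/2})$ in $u'$. So the piece of $B_\iota e^{\mi R\theta_\iota}$ on a strip equals $e^{-\mi\xi\cdot x_0}$, with $|x_0|\leq CR$, times a uniformly smooth bump function of $(R^{1/3}u_1,R^{1/2}u')$.

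Extend this piece off the sphere by multiplying it by $\chi_1(u_d/\delta^2)$, where $\chi_1$ is smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. On the cap $0\leq\rho\leq\delta^2$, so the values on the sphere are unchanged. The result is a packet supported within $3\delta^2$ of $\Sigma_j$. Summing over strips, caps and $\iota$ with the coefficients in (\ref{exp}) gives $F_j$. Its weight is at most
\[
CR^{(d-1)/2}R^{(d-1)/3}R^{(d-2)/6}=CR^{d-7/6}.
\]

\medskip
\textbf{Step (v): intersections of the spheres.} Let $F^*$ be the periodization of $\sum_jF_j$. It may differ from $F$ on the spheres where two of them come close modulo $2\pi\IZ^d$, and we correct it there.

Take a partition of unity $\{\beta_Q\}$ of the torus by periodized packets with $x_0=0$ and $L=R^{1/2}\mathrm{Id}$. Here $\beta_Q$ is the periodization of a function supported in a ball $Q$ of radius $R^{-1/2}$, and the centers $\xi_Q\in[-\pi,\pi]^d$ form a grid of spacing comparable to $R^{-1/2}$. Write $2Q$ and $3Q$ for the concentric dilates. Let $\mu_j(Q)$ be the number of $k\in\IZ^d$ for which $\Sigma_j+2\pi k$ meets $2Q$, and let $\mu=\sum_j\mu_j$. Define a sequence $z$ by
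\[
\tilde z=F^*+\sum_{\mu(Q)\geq2}\beta_Q(F-F^*),\quad\text{so that}\quad F-\tilde z=\sum_{\mu(Q)\leq1}\beta_Q(F-F^*).
\]
Suppose $\xi\in\Sigma_j$, $\beta_Q(\xi)\neq0$ and $\mu(Q)\leq1$. Since $3R^{-2/3}<R^{-1/2}$, only $F_j(\xi)$ contributes to $F^*(\xi)$, and so $F^*(\xi)=F(\xi)$. Hence
\begin{equation}\label{match}
\tilde z=F\quad\text{on }\Sigma_1\cup\dots\cup\Sigma_p.
\end{equation}

Linearize each phase in (\ref{exp}) at $\xi_Q$. The remainder has $i$th derivatives $\cO(R^{i/2})$ on $Q$, so $\beta_QF$ is a combination of periodized packets of weight at most $CR^{(d-1)/2}$. Next, for each sphere counted by $\mu(Q)$ and each $\iota$, only $\cO(1)$ of the packets of Step (iv) meet $Q$. So $\beta_QF^*$ is a combination of products of weight at most $C\mu(Q)R^{(d-1)/2}$. The total weight of $\tilde z$ is therefore at most
\begin{equation}\label{weight}
CpR^{d-7/6}+CR^{(d-1)/2}\,\Xi,\qquad\Xi=\sum_Q\mu(Q)(\mu(Q)-1).
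\end{equation}

\medskip
\textbf{Step (vi): counting intersections.} We have $\mu(\mu-1)=\sum_j\mu_j(\mu_j-1)+\sum_{j\neq j'}\mu_j\mu_{j'}$. A sphere that meets $2Q$ has area at least $cR^{-(d-1)/2}$ inside $3Q$. The balls $3Q$ overlap boundedly, and only $\cO(1)$ translates of each $\Sigma_j$ meet any of them.

Consider two distinct translates of one $\Sigma_j$. Their centers are at least $2\pi$ apart. So the points of one that are within $5R^{-1/2}$ of the other lie in a slab of thickness $\cO(R^{-1/2})$. Such a slab cuts out an area $\cO(R^{-1/4})$ of the sphere. It follows that
\[
\sum_Q\mu_j(\mu_j-1)\leq CR^{(d-1)/2-1/4}.
\]

By (\ref{mean}), the expected area of $\Sigma_j$ in a set $U$ is $\int_Ua(\xi)|\xi|^{-1}d\xi$. Hence $\IE\mu_j(Q)\leq CR^{-1/2}/(R^{-1/2}+|\xi_Q|)$. For $j\neq j'$ independence gives
\[
\IE\sum_Q\mu_j\mu_{j'}\leq CR^{d/2-1}\int_{[-\pi,\pi]^d}\frac{d\xi}{(R^{-1/2}+|\xi|)^2}\leq CR^{(d-1)/2-1/2}\log R.
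\]
For $p\leq R^{1/6}$ we conclude that $\IE\,\Xi\leq CpR^{(d-1)/2-1/4}$. By Markov's inequality, $\Xi\leq pR^{(d-1)/2-1/6}$ with probability at least $1-CR^{-1/12}$. On this event (\ref{weight}) is at most $CpR^{d-7/6}$, and
\begin{equation}\label{cost}
\|z\|_{\TV}\leq2d\|z\|_1\leq CpR^{d-7/6}\leq c_0R^{d-1}/4
\end{equation}
if $p\leq cR^{1/6}$ with $c$ small.

\medskip
\textbf{Step (vii): the competing object.} Let
\[
Z_0=V+H-\phi*H-z.
\]
Then $\tilde Z_0=\tilde V+F-\tilde z$, which equals $\tilde V$ on every $\Sigma_j$ by (\ref{match}). By (\ref{gain}), (\ref{lowf}) and (\ref{cost}),
\[
\|Z_0\|_{\TV}\leq\|V\|_{\TV}-c_0R^{d-1}/2.
\]

Now fix $r_0=1/(4C_1)$. Every packet has $|x_0|\leq N/4$ and $\|L\|\leq N^{2/3}$. By (\ref{decay}), its sequence has $1$-norm $\cO(N^{-J})$ outside $|x|\leq N/3$, for every $J$. The same is true of $\phi$, and $H$ vanishes there. A convolution of two such sequences is equally small outside $|x|\leq2N/3$, and the total weight is polynomial in $N$. So the restriction $Z$ of $Z_0$ to $|x|_\infty<N$ satisfies $\|Z-Z_0\|_1=\cO(N^{-J})$ for every $J$. For small $\ell$ this gives $|\tilde Z-\tilde V|\leq\ell^K$ on the spheres and
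\[
\|Z\|_{\TV}\leq\|V\|_{\TV}-c_0R^{d-1}/4.
\]
Since $\|V\|_{\TV}\leq CR^{d-1}$, we have proved (\ref{ghost}).

As $|g|\leq1$, we have $\|\Phi Z-Y\|_2\leq\ell^K+\ep/2\leq\ep$, so $Z$ is feasible for (\ref{tv}). Every minimizer $\hat V$ therefore satisfies
\[
\frac{c_0}4R^{d-1}\leq\|V\|_{\TV}-\|\hat V\|_{\TV}\leq\sum_{x\in S}|\Delta V(x)-\Delta\hat V(x)|\leq\sqrt s\,\|\Delta\hat V-\Delta V\|_{2,2}.
\]
Together with $s\leq CR^{d-1}$ and $\|\Delta V\|_{2,2}\leq\sqrt{ds}$, this gives (\ref{fail}). \qed

\begin{remark}
The failure is not peculiar to the isotropic total variation. The thin shell $H$ also has an edge set of bounded density, and $\|H\|_{\TV}\geq c_0R^{d-1}$ by (\ref{gain}). Its data are reproduced by $z+\phi*H$. By decreasing $\lambda$, and then $r_0$ and $c$, we can make the total variation of $z+\phi*H$ smaller than any prescribed fraction of $\|H\|_{\TV}$. So for the object $H$ the same failure occurs with every seminorm uniformly equivalent to $\|\cdot\|_{\TV}$, including the anisotropic one.
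\end{remark}

\end{document}
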